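# Additive Nonignorable Missing Data Without a Copula Model: Which Auxiliary Margins and Quantiles Identify the Joint Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, Reiter and Kowal (2024) use a few auxiliary quantiles to estimate a Gaussian copula under nonignorable item nonresponse, and they connect identification to the additive form of the missingness mechanism. We determine what additivity delivers when no copula family is assumed. A directed graph records which values, observed or not, may affect which missingness indicators. The link is known, and the effect of a variable on its own missingness is additive. All other effects, including those of fully observed covariates, are arbitrary. Indicators within a strongly connected component of the graph are conditionally independent.

For bounded effects and copula densities bounded away from zero and infinity, we prove a complete criterion. A collection of auxiliary margins of the incomplete variables guarantees identification of the joint distribution if and only if the self-censored variables of each component appear together in one margin. In that case the inverse map is Lipschitz in total variation, which controls the error from coarse or inaccurate margins. When each self-effect is an unknown multiple of a known increasing function, one quantile per self-censored variable suffices if none of these variables lies on a cycle. Otherwise no finite set of quantiles guarantees identification.

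*Keywords:* data integration; graphical models; identification; MNAR; self-censoring

## 1 Introduction

Censuses, registers and benchmark surveys often report the marginal distribution of a variable that is incompletely observed in the study at hand. Hirano et al. (2001) showed how much such a margin can do for a single missingness indicator. Suppose the incomplete variable enters the probability of missingness additively, on the scale of a known link. Its margin then identifies its joint distribution with the fully observed variables, and no parametric model for that distribution is needed. This is the additive nonignorable (AN) model.

Most studies have several incomplete variables, and each may influence whether the others are recorded. Sadinle and Reiter (2019) obtain nonparametric identification by ordering the variables and forbidding an indicator to depend on the unobserved values of earlier variables. Akande et al. (2021) allow dependence in both directions. Guided by parameter counts, they use each known margin to add one self-censoring term, that is, an effect of a variable on its own missingness.

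Feldman et al. (2024) let every indicator depend on every variable, through a Gaussian copula for the variables and indicators. They observe that their mechanism is AN on the latent scale, and they argue from the results of Sadinle and Reiter (2019) that one interior quantile per variable gives consistent estimation. Their mechanism contains feedback that the sequential model excludes. It is therefore unclear how much of their conclusion is due to additivity and how much to the Gaussian assumption.

Other identification results do not settle this question. Without self-censoring, broad classes of mechanisms are identified with no auxiliary information (Mohan et al., 2013; Shpitser, 2016; Sadinle and Reiter, 2017). Nabi et al. (2020) give a complete graphical criterion for identification from the observed data alone, and it rules out self-censoring. Self-censoring can be accommodated through normality (Miao et al., 2016) or completeness conditions (Li et al., 2023). We know of no characterization of the auxiliary margins that a multivariate AN mechanism requires.

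We give such a characterization for every dependence graph and every collection of margins of the incomplete variables. We assume a known link, and we assume that indicators within a strongly connected component of the graph are conditionally independent. Under boundedness conditions, Theorem 1 shows that the analyst needs exactly the *joint* margin of the self-censored variables in each component. Thus univariate margins suffice for many graphs with cycles. On the other hand, if one component holds $s$ self-censored variables, identification can fail even when all their $(s-1)$-dimensional margins are known.

Theorem 2 determines when finitely many quantiles can replace a margin for one-parameter monotone self-effects. Theorem 3 bounds the error caused by coarse or inaccurate margins, under the boundedness conditions of Theorem 1. Throughout, identification refers to all laws in the model, as in Nabi et al. (2020). The negative results hold for every link we consider, including the logit and probit, and use no structural zeros.

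Section 2 presents the model and the criterion, Section 3 treats quantiles, and Section 4 discusses limitations. The supplement contains all proofs.

## 2 Additive Nonignorable Missingness with an Unrestricted Joint Distribution

Let $X$ collect the variables that are always observed. Let $Y=(Y_1,\dots,Y_p)$ be real-valued or categorical study variables with marginal distributions $F_1,\dots,F_p$. Set $R_j=1$ when $Y_j$ is missing and $R_j=0$ otherwise. The record $O_j$ equals $Y_j$ when $R_j=0$ and NA otherwise. For a law $P$ of $(X,Y,R)$, write $P^{obs}$ for the law of $(X,O_1,\dots,O_p)$ and $P_{XY}$ for the law of $(X,Y)$. Our target is $P_{XY}$.

Let $\mathcal G$ be a directed graph on $\{1,\dots,p\}$ without loops. An edge $k\to j$ means that $Y_k$ may affect $R_j$, even when $Y_k$ is missing. Let $\mathrm{pa}(j)$ denote the parents of $j$. Let $\mathcal S$ be the set of *self-censored* variables, for which $Y_j$ may affect $R_j$.

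We call the strongly connected components of $\mathcal G$ *blocks*. Two variables share a block when each can be reached from the other by a directed path. Fix any ordering of the blocks, which need not be related to the edges. Let $H_j$ collect the records of all blocks that precede the block of $j$.

Let $g$ be a known link with a positive continuous derivative, $g(-\infty)=0$ and $g(\infty)=1$. Put $\bar g=1-g$. The missingness mechanism is

$$
p(r\mid x,y)=\prod_{j=1}^p\pi_j^{1-r_j}(1-\pi_j)^{r_j},\qquad 
\pi_j=\bar g\{f_j(y_j)+h_j(x,y_{\mathrm{pa}(j)},H_j)\}. \tag{1}
$$

The functions $f_j$ and $h_j$ are unknown, except that $f_j=0$ for $j\notin\mathcal S$. We call $f_j+h_j$ the *index* of $R_j$. Indicators in different blocks may be dependent through $H_j$. Those in the same block are independent given $(X,Y)$ and the earlier records.

The case $p=1$ is the model of Hirano et al. (2001). If $k\to j$ exactly when $k>j$, and the blocks are taken in their natural order, then (1) is the sequential model of Sadinle and Reiter (2019) for univariate margins. The complete graph allows every indicator to depend on every variable.

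We call $P$ *positive* if $P_{XY}$ has a strictly positive density $\rho$ with respect to the product of the marginal laws of $X,Y_1,\dots,Y_p$. Nondegenerate Gaussian copulas are positive. We call $P$ *$\Lambda$-regular* if

$$
\Lambda^{-1}\le\rho\le\Lambda,\qquad |f_j|\le\Lambda,\qquad |h_j|\le\Lambda\quad\text{for all } j,
$$

and *regular* if this holds for some $\Lambda$. On a finite sample space, regularity only requires that every cell of $(X,Y)$ have positive probability.

### 2.1 Identification from Complete Margins

The auxiliary information is a family $\mathcal A$ of subsets of $\{1,\dots,p\}$. For each $T\in\mathcal A$, the joint law of $Y_T$ is known. We say that $\mathcal A$ *identifies* $P_{XY}$ if, on every sample space, any two regular laws satisfying (1) with the same $P^{obs}$ and the same auxiliary margins have the same $P_{XY}$.

**Theorem 1.** *For any $\mathcal G$, $\mathcal S$ and $g$, the family $\mathcal A$ identifies $P_{XY}$ if and only if, for every block $K$ that meets $\mathcal S$,*

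$$
K\cap\mathcal S\subseteq T\quad\text{for some }T\in\mathcal A. \tag{2}
$$

*Moreover, for every block $K$ that meets $\mathcal S$, there are two regular laws on a finite sample space that have the same $P^{obs}$, the same law of $Y_{-j}$ for each $j\in K\cap\mathcal S$, and different $P_{XY}$.*

Univariate margins therefore suffice exactly when no two self-censored variables share a block. The block of a self-censored variable may be arbitrarily large, and no information is needed on its other members. When (2) holds and the $h_j$ do not involve $H_j$, the proof also identifies the mechanism, and hence the distribution from which imputations should be drawn.

The idea behind sufficiency is as follows. Compare two mechanisms that fit the observed data. Consider individuals for whom every difference between the two self-effects in a block is near its maximum. One mechanism assigns these individuals a lower probability of responding to each of the self-censored items, and so it infers that there are more of them in the population. The joint margin detects this discrepancy. Lower-dimensional margins can miss it, because a directed path from $j$ to $k$ lets an error in the model for $R_j$ distort the inferred distribution of $Y_k$. With paths in both directions, the distortions can cancel.

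### 2.2 The Role of the Gaussian Copula

The counterexamples in Theorem 1 use the covariate $X$ and its interactions with other variables inside $h_j$. Neither feature is needed for univariate margins to fail.

**Corollary 1.** *Let $p=3$, with no covariate, and let $F_1,F_2,F_3$ be any continuous distributions. For every link $g$ there are two regular laws with these margins, with the same observed-data law, and with different laws of $Y$. Under both, the indicators are independent given $Y$ and follow main-effects models*

$$
P(R_j=1\mid Y)=g\Big\{\sum_{k=1}^3f_{jk}(Y_k)\Big\}.
$$

The corollary applies, for example, to a probit link with standard normal margins. Its proof also gives a categorical version. Hence neither additivity nor a count of parameters guarantees identification once there is feedback.

This does not contradict the consistency theorem of Feldman et al. (2024), whose model has a Gaussian copula and effects that are linear on the latent scale. To see what those assumptions contribute, let $c_j$ be a known interior quantile of $Y_j$ and consider, in order,

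$$
\begin{gathered}
P(Y_j\le c_j,R_j=0),\qquad P(R_j=R_k=0),\\
P(Y_j\le c_j,R_j=R_k=0),\qquad P(Y_j\le c_j,Y_k\le c_k,R_j=R_k=0).
\end{gathered}
$$

In their model each of these is a Gaussian orthant probability with known thresholds. Each involves one new correlation and is strictly increasing in it (Plackett, 1954). The correlations can thus be recovered one at a time, whatever the graph. Corollary 1 shows that this conclusion does not follow from additivity alone.

## 3 Working with Finitely Many Auxiliary Quantiles

### 3.1 Exact Identification

A few quantiles cannot be expected to determine an arbitrary function $f_j$. We therefore consider

$$
f_j(y)=\beta_j\psi_j(y),\qquad j\in\mathcal S, \tag{3}
$$

where $\psi_j:\mathbb R\to\mathbb R$ is known and strictly increasing and $\beta_j$ is unknown. The $h_j$ remain arbitrary. An auxiliary quantile is a pair $(c,\tau)$ for which $F_j(c)=\tau$ is known.

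**Theorem 2.** *Assume (1) and (3).*

*(a) Suppose no self-censored variable lies on a directed cycle. Among positive laws, $P_{XY}$ is then determined by $P^{obs}$ and one auxiliary quantile with $0<\tau<1$ for each $j\in\mathcal S$.*

*(b) Suppose $j\in\mathcal S$ lies on a directed cycle. Let $c_0<\dots<c_m$ and $0=\tau_0<\dots<\tau_m=1$ be arbitrary. There are two regular laws with the same $P^{obs}$ and different $P_{XY}$, under both of which $F_j$ is continuous and $F_j(c_q)=\tau_q$ for all $q$. The two laws also agree on the joint distribution of $Y_{-j}$ and the bin $(c_{q-1},c_q]$ that contains $Y_j$.*

Part (a) needs no boundedness. It shows that the one-quantile phenomenon of Feldman et al. (2024) holds for every positive copula density, provided the self-censored variables are free of feedback. Part (b) shows that this proviso cannot be dropped.

To illustrate, let $Y_1$ be a child's blood lead level, $Y_2$ family income, and $X$ a test score. Suppose lead testing depends on both $Y_1$ and $Y_2$. Table 1 shows how the required information changes with the reasons for missing income.

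**Table 1.** Auxiliary information for the law of $(X,Y_1,Y_2)$ when $R_1$ depends on $(X,Y_1,Y_2)$.

| $R_2$ depends on | Sufficient | Not sufficient |
|---|---|---|
| $X$ | One quantile of $Y_1$, under (3) | |
| $X,Y_2$ | One quantile of each variable, under (3) | |
| $X,Y_1$ | The margin of $Y_1$ | Finitely many quantiles, even under (3) |
| $X,Y_1,Y_2$ | The joint margin of $(Y_1,Y_2)$ | Both univariate margins |

### 3.2 Coarse or Inaccurate Auxiliary Information

Even when quantiles do not give exact identification, they can give a good approximation. For $j\in\mathcal S$, let $B_j$ be any function of $Y_j$, such as its quantile bin or $Y_j$ itself. Write $\|\cdot\|$ for the total variation ($L^1$) norm. For two laws $P$ and $P'$, let $\Delta_K$ be the distance between their laws of $(B_j:j\in K\cap\mathcal S)$, and let

$$
u_j=f_j'(Y_j)-f_j(Y_j),\qquad \gamma_j=E_P|u_j-E_P(u_j\mid B_j)|.
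$$

Here and below, primes refer to $P'$.

**Theorem 3.** *There is a constant $M$, depending only on $(p,\Lambda,g)$, such that any two $\Lambda$-regular laws satisfying (1) obey*

$$
\|P_{XY}-P'_{XY}\|\le M\Big\{\|P^{obs}-P'^{\,obs}\|+\sum_K\Delta_K+\sum_{j\in\mathcal S}\gamma_j\Big\}.
$$

The constant does not depend on the sample spaces. Suppose (2) holds, the truth is $\Lambda$-regular, and a prior is supported on $\Lambda$-regular laws with the correct auxiliary margins. Taking $B_j=Y_j$ shows that any total variation contraction rate of the posterior for $P^{obs}$ also holds for $P_{XY}$.

Next suppose that each block has at most one self-censored variable, and that the self-effects have total variation at most $\Lambda$. If the auxiliary quantiles cut each $F_j$, $j\in\mathcal S$, into $m$ bins of equal probability, then $\gamma_j\le2\Lambda/m$. The set of compatible $\Lambda$-regular laws $P_{XY}$ therefore has diameter $O(1/m)$. Discrepancies $e_q$ in the values $F_j(c_q)$ contribute at most $2\sum_q|e_q|$ to $\Delta_K$. This gives a sensitivity bound for uncertain quantiles, a concern raised by Feldman et al. (2024).

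## 4 Concluding Remarks

Under model (1), the auxiliary information an analyst needs can be read from the strongly connected components of a graph. A self-censored variable outside every cycle needs one quantile for a one-parameter monotone effect. On a cycle it needs its whole margin. Several self-censored variables in one component need their joint margin. Agencies could use this criterion to decide which cross-tabulations to publish.

The results have three limitations. First, the sufficiency statements assume conditional independence within a block, so they do not cover the unknown residual correlations among indicators in the Gaussian copula model. The counterexamples do apply to any model that contains them. Second, the negative results are worst-case statements. They do not exclude identification at particular or generic laws, or for variables with few categories. Third, the criterion concerns margins of $Y$ in a model that allows a covariate. We have not characterized the case in which $X$ is absent, or in which margins are known jointly with $X$.

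## Supplement: Proofs

### A.1 Reduction to One Block

We remove blocks one at a time by inverse probability weighting, a standard device in missing data graphs (e.g., Bhattacharya et al., 2019).

Let $A$ be a union of blocks that contains the parents of all its members. Let $P^A$ have density $\prod_{k\in A}(1-R_k)/\pi_k$ with respect to $P$. This replaces the factors of (1) for $k\in A$ by point masses at $r_k=0$. Hence $P^A$ is a probability law with the same $P_{XY}$. Its observed-data law is $P^{obs}$ when $A=\emptyset$, and it is $P_{XY}$ when $A=\{1,\dots,p\}$.

The graph of blocks is acyclic, so we can pass from the first of these cases to the second by repeatedly adding a block $K$ whose parents lie in $A\cup K$. For one such step, put $W=(X,Y_A,H_k)$, which is the same for all $k\in K$ and is always observed under $P^A$. Let $Q$ be the law of $(W,Y_K)$ under $P^A$, and define

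$$
V_k=(W,Y_{K\setminus k}),\qquad \Pi=\prod_{k\in K}\pi_k,\qquad \omega_k=\Pi/\pi_k .
$$

Under $P^A$, the indicators in $K$ are independent given $(W,Y_K)$, with response probabilities $\pi_k$. This has three consequences.

1. The measure $\Pi Q$ is the law of $(W,Y_K)$ restricted to the event $R_K=0$.
2. The $V_k$-marginal of $\omega_kQ$ is the law of $V_k$ restricted to the event $R_{K\setminus k}=0$.
3. The observed-data law of $P^{A\cup K}$ is that of $P^A$ multiplied by $1\{R_K=0\}/\Pi$.

The measures in the first two statements are marginals of restrictions of the observed-data law of $P^A$.

Now take a second law $P'$, and let $\ell_k=\pi_k/\pi'_k$. Let $\varepsilon_A$ be the distance between the observed-data laws of $P^A$ and $P'^A$. Write $E$ for expectation under $Q$, and $\lesssim$ for inequality up to a constant depending on $(p,\Lambda,g)$.

**Lemma 1.** *If $P$ and $P'$ are $\Lambda$-regular, then for $k\in K$,*

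$$
\Big\|Q'-\prod_{k\in K}\ell_k\,Q\Big\|\lesssim\varepsilon_A,\qquad 
E\big|E\{\omega_k(\ell_k-1)\mid V_k\}\big|\lesssim\varepsilon_A, \tag{4}
$$

$$
\varepsilon_{A\cup K}\lesssim\varepsilon_A+\sum_{k\in K}E|\ell_k-1|. \tag{5}
$$

*Without regularity, $\varepsilon_A=0$ implies that both left sides in (4) vanish. If in addition $\ell_k=1$ almost surely for all $k\in K$, then $\varepsilon_{A\cup K}=0$.*

*Proof.* Statement 1 gives $\|\Pi Q-\Pi'Q'\|\le\varepsilon_A$. Dividing by $\Pi'$ gives the first bound. Dividing by $\pi_k'$ instead gives $\|\omega_k\ell_kQ-\omega_k'Q'\|\lesssim\varepsilon_A$, and statement 2 then gives the second bound. Statement 3 gives

$$
\varepsilon_{A\cup K}\le E|1-\Pi/\Pi'|+\varepsilon_A\sup(1/\Pi'),
$$

which implies (5). When $\varepsilon_A=0$, the measures being compared are equal, and the divisions require no bounds. ∎

### A.2 Proof of Theorem 3 and of Sufficiency in Theorem 1

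Fix $A$ and $K$. Put $J=K\cap\mathcal S$ and $\varepsilon=\varepsilon_A+\Delta_K+\sum_{j\in J}\gamma_j$. By (5) and induction over at most $p$ blocks, it suffices to prove

$$
E|\ell_k-1|\lesssim\varepsilon\qquad(k\in K). \tag{6}
$$

If $k\notin J$, then $\ell_k$ is a function of $V_k$, and (6) follows from the second bound in (4). We may then drop these factors from the first bound. Taking the marginal of $B_J=(B_j:j\in J)$ gives

$$
E\Big|E\Big(\prod_{j\in J}\ell_j-1\,\Big|\,B_J\Big)\Big|\lesssim\varepsilon. \tag{7}
$$

Let $j\in J$. The difference between the two indices of $R_j$ is $u_j-t_j$, where $t_j=h_j-h_j'$ is a function of $V_j$. By the mean value theorem, each of $\ell_j-1$ and $\log\ell_j$ equals $u_j-t_j$ times a factor bounded above and below by positive constants.

Under $P^A$, every possible configuration of the indicators in earlier blocks has conditional probability bounded below. By regularity and Bayes' rule, the conditional density of $Y_j$ given $X$, $Y_{-j}$ and those indicators, relative to $F_j$, is bounded above and below. The same holds given $V_j$, which is a function of these variables. Thus there is a constant $C\ge1$, depending on $(p,\Lambda,g)$, such that

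$$
\begin{gathered}
\log\ell_j=\lambda_j(u_j-t_j),\\
E\{\omega_j(\ell_j-1)\mid V_j\}=\int w_j(y,V_j)\{u_j(y)-t_j\}\,dF_j(y),
\end{gathered} \tag{8}
$$

with $\lambda_j$ and $w_j$ taking values in $[C^{-1},C]$.

By continuity, there is a constant $a_j$ for which $U_j=E(u_j\mid B_j)-a_j$ satisfies

$$
C\,EU_j^+=C^{-1}EU_j^-, \tag{9}
$$

where $U_j^+$ and $U_j^-$ are the positive and negative parts. Define $b_j(V_j)=-\int w_jU_j\,dF_j\big/\int w_j\,dF_j$. By (9),

$$
0\le b_j\le C^2E|U_j|.
$$

Write

$$
u_j-t_j=U_j+b_j+e_j. \tag{10}
$$

Then $e_j$ is the sum of $u_j-E(u_j\mid B_j)$ and $a_j-b_j-t_j$. The first summand has $L^1$ norm $\gamma_j$. The integral in (8) equals $(a_j-b_j-t_j)\int w_j\,dF_j$ up to an error of at most $C\gamma_j$. Hence (4) gives $E|e_j|\lesssim\varepsilon$.

Let $Z_j=C^{-1}U_j^+-CU_j^-$, a function of $B_j$. Since $b_j\ge0$, (8) and (10) give

$$
\prod_{j\in J}\ell_j-1\ \ge\ \sum_{j\in J}\log\ell_j\ \ge\ \sum_{j\in J}Z_j-C\sum_{j\in J}|e_j|.
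$$

Conditioning on $B_J$ and using (7), we obtain $E(\sum_jZ_j)^+\lesssim\varepsilon$. Let $E_\otimes$ denote expectation under $\prod_{j\in J}F_j$. Because $\rho\ge\Lambda^{-1}$, the same bound holds for $E_\otimes$.

Put $\vartheta=1/(2C^4)$. Let $\chi_j=1$ when $U_j\ge0$ and $\chi_j=\vartheta$ otherwise. By (9), $E(\chi_jZ_j)=EU_j^+/(2C)$. Independence under $E_\otimes$ now gives

$$
E_\otimes\Big(\sum_jZ_j\Big)^+\ \ge\ E_\otimes\Big(\prod_k\chi_k\sum_jZ_j\Big)\ \ge\ \frac{\vartheta^{|J|-1}}{2C}\sum_jEU_j^+ .
$$

Therefore $E|U_j|=(1+C^2)EU_j^+\lesssim\varepsilon$. By (10), $E|u_j-t_j|\lesssim\varepsilon$. This proves (6), and with it Theorem 3.

For sufficiency in Theorem 1, take $B_j=Y_j$, so that every $\gamma_j$ is zero. Under (2), every $\Delta_K$ is zero as well. In this case (6) also gives $\pi_k=\pi_k'$ almost surely under $Q$, which identifies the mechanism when it does not involve the $H_j$. ∎

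### A.3 Proof of Necessity in Theorem 1

Our counterexamples have $X$ finite and do not use $H_j$. Fix self-effects $f_k$ and $f_k'$. A *stratum* consists of a finite measure $\mu$ on the space of $Y$ and functions $h_k,h_k'$ of $y_{\mathrm{pa}(k)}$. Put $\mu'=\mu\prod_k\ell_k$. Call the stratum *silent* if, for every $D\subseteq\{1,\dots,p\}$, the signed measure

$$
\mu\prod_{k\notin D}\pi_k\Big(\prod_{k\in D}\ell_k-1\Big) \tag{11}
$$

vanishes when $y_D$ is integrated out. This condition is linear in $\mu$.

**Lemma 2.** *Take finitely many silent strata with positive weights, and let $X$ label them. After a common normalization, the measures $\mu$ with mechanism $\pi$ and the measures $\mu'$ with mechanism $\pi'$ define laws with $P^{obs}=P'^{\,obs}$.*

*Proof.* Expression (11) equals $\mu'\prod_{k\notin D}\pi'_k-\mu\prod_{k\notin D}\pi_k$. So the two measures agree on all events $\{X=x,\ R_{-D}=0,\ Y_{-D}\in\cdot\}$. Taking $D=\{1,\dots,p\}$ shows that their total masses agree. Inclusion–exclusion over subsets of $D$ gives agreement on the pattern in which exactly $Y_D$ is missing. ∎

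Let the self-censored variables of $K$ be $1,\dots,s$. If (2) fails for $K$, then every $T\in\mathcal A$ omits one of them. It is therefore enough to prove the last assertion of Theorem 1. We build a supply of silent strata and then show that their effects on the margins can be made to cancel.

**Step 1: Sample space and self-effects.** Every $Y_k$ carries a *label* $z_k\in\{0,1,2,3\}$, whose parity we denote by $[z_k]\in\{0,1\}$. For $k\le s$ it also carries a *level* $i_k\in\{0,\dots,N\}$, where $N\ge3$. For $k\le s$ set

$$
f_k=f(i_k),\qquad f_k'=f(i_k)+i_k,\qquad f(i)=-L\,1\{i=1\},\qquad h'_k=h_k-t_k .
$$

The constants $N$ and $L$ are chosen below. In each stratum, $h_k$ and the *threshold* $t_k\in(0,N)$ depend only on the labels of parents of $k$. Note that $\ell_k-1$ has the sign of $i_k-t_k$. For $k>s$ the two mechanisms coincide, with index zero unless stated otherwise.

A vector $\nu$ on the levels is *balanced* if $\sum_i\nu(i)\{\ell_k(i)-1\}=0$. Any two levels on opposite sides of $t_k$ support a unique balanced probability vector. Since $0<t_k<N$, there is also a balanced probability vector with full support. We fix one for each value of $(h_k,t_k)$.

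In a *product stratum*, the labels are uniform and the levels are conditionally independent with balanced laws. A product stratum is silent, because summing (11) over $i_k$ for $k\in D$ replaces $\ell_k$ by 1.

Define $\sigma(0)$ and $\sigma(1)$ by

$$
\sigma(0)+\sigma(1)=2,\qquad \sigma(0)\bar g(0)+\sigma(1)\bar g(1)=0. \tag{12}
$$

Then $\sigma(1)>2$ and $-\sigma(1)<\sigma(0)<0$. For a label $z$, write $\sigma(z)=\sigma([z])$. Let $\delta_i$ denote the point mass at $i$.

**Step 2: Three roles for a self-censored variable.**

A *sender* $j$ at $q\in\{1,\dots,N\}$ has $h_j=0$, $t_j=q-1/2$, and the balanced law $\nu_q$ on $\{q-1,q\}$. Then

$$
\nu_q(\ell_j-1)=C_0(\delta_q-\delta_{q-1}),\qquad 0<C_0<1 .
$$

For $q\ge3$, the numbers $C_0$, $\nu_q(q)$ and $\ell_j(q)$ depend only on $g$.

A variable $v$ can be *parked* at any level $i$, with any prescribed index $\iota$ that depends on the labels of its parents. Set $h_v=\iota-f(i)$.

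- If $0<i<N$, take $t_v=i$ and the law $\nu^\circ_v=\delta_i$.
- If $i\in\{0,N\}$, take $\nu_v^\circ=(1-\eta')\delta_i+\eta'\delta_2$ with $0<\eta'<1$. By the intermediate value theorem, for each value of $\iota$ some $t_v$ strictly between $i$ and 2 makes this law balanced.

In both cases $\nu_v^\circ$ is free of the labels, and $\pi_v=\bar g(\iota)$ on its support. Both $\nu_v^\circ$ and $\nu_v^\circ\ell_v$ tend to $\delta_i$ as $\eta'\to0$.

A *receiver* $k$ depends on the label $z$ of one parent, through $h_k=[z]$ and its threshold. Fix $0<\eta<1$. For $z\in\{0,1\}$ put $e(z)=0$ and $t_k=\eta$. For $z\in\{2,3\}$ put $e(z)=N$ and $t_k=N-\eta$. Let $\nu^{z,0}$ be the balanced law on $\{0,N\}$, and let $\nu^{z,1}$ be the balanced law on $\{e(z),1\}$.

As $\eta\to0$, we have $\ell_k(e(z))\to1$, while $\ell_k(N-e(z))$ stays away from 1. For fixed $\eta$, we have $\ell_k(1)\to1$ as $L\to\infty$, because $\bar g(-\infty)=1$. Hence, if $L=L(\eta)\to\infty$ fast enough as $\eta\to0$,

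$$
\nu^{z,0}\to\delta_{e(z)},\qquad \nu^{z,1}\to\delta_1,\qquad 
\|\nu^{z,a}(\ell_k-1)\|\le2|\ell_k(e(z))-1|\to0\quad(a=0,1). \tag{13}
$$

Define the balanced vectors

$$
\nu^z=\tfrac12(\nu^{z,0}+\nu^{z,1}),\qquad \zeta^z=\kappa_z(\nu^{z,0}-\nu^{z,1}),
$$

where the coefficients satisfy $\max_z|\kappa_z|=1$ and

$$
\sum_z\zeta^z(i)\,\bar g\{f(i)+[z]\}=0\quad\text{for every level }i. \tag{14}
$$

Only $i\in\{0,1,N\}$ matter, so (14) consists of three homogeneous equations in four unknowns and has a solution. Note that $|\zeta^z|\le2\nu^z$. By (13), the system converges to

$$
\kappa_0\bar g(0)+\kappa_1\bar g(1)=0,\qquad \kappa_2\bar g(0)+\kappa_3\bar g(1)=0,\qquad \textstyle\sum_z\kappa_z=0 .
$$

The only normalized solutions of this system are $\pm(\sigma(0),\sigma(1),-\sigma(0),-\sigma(1))/\sigma(1)$. By compactness, we can choose the sign of $\kappa$ for each $\eta$ so that

$$
\frac14\sum_z\zeta^z\to\frac{\delta_0-\delta_N}{2\sigma(1)}. \tag{15}
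$$

**Step 3: Relay strata.** Let $j\ne k$ be at most $s$. Since they share a block, there is a simple directed path $j=k_0\to k_1\to\dots\to k_l=k$. Make $j$ a sender at $q\ge3$, and make $k$ a receiver with $z=z_{k_{l-1}}$. Give each interior vertex $k_a$ the index $[z_{k_{a-1}}]$, and give vertices off the path index zero. Park all $v\le s$ other than $j$ and $k$ at arbitrary levels, with these indices. With $\theta=\nu_q(q)/\{2\sigma(1)^p\}$, define

$$
\mu(y)=4^{-p}\Big\{\nu_q(i_j)\nu^z(i_k)+\theta\,\delta_q(i_j)\,\zeta^z(i_k)\prod_{a=0}^{l-2}\sigma(z_{k_a})\Big\}\prod_v\nu_v^\circ(i_v). \tag{16}
$$

The choice of $\theta$ makes $\mu$ nonnegative.

We check that this stratum is silent. The first term is a product stratum, so only the second needs attention. In (11), first sum over the levels of the parked variables in $D$, which replaces their $\ell_v$ by 1. There are then three cases.

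- If $k\in D$, the sum over $i_k$ vanishes, since $\zeta^z$ is balanced and has total mass zero.
- If $j,k\notin D$, the bracket in (11) is now zero.
- If $j\in D$ and $k\notin D$, let $k_a$ be the first vertex on the path outside $D$. The label $z_{k_{a-1}}$ is summed out. If $a<l$, it appears only in $\sigma(z_{k_{a-1}})\pi_{k_a}$, and the sum vanishes by (12). If $a=l$, it appears only in $\zeta^z\pi_k$, and the sum vanishes by (14).

The *discrepancy* $d$ of a stratum is the marginal of $\mu'-\mu$ on the levels $(i_1,\dots,i_s)$. For a silent stratum it has total mass zero. As $\eta'\to0$, the discrepancy of (16) converges to the point mass at the parked levels times

$$
d_{jk}=\frac14\sum_z(\nu_q\otimes\nu^z+\theta\,\delta_q\otimes\zeta^z)(\ell_j\ell_k-1).
$$

Here we used that $\sigma$ has average one. Write $\ell_j\ell_k-1=(\ell_j-1)+\ell_j(\ell_k-1)$ and $\bar\nu=\frac14\sum_z\nu^z$. By (13) and (15),

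$$
d_{jk}=C_0(\delta_q-\delta_{q-1})\otimes\bar\nu-C_1\,\delta_q\otimes(\delta_N-\delta_0)+o(1)\qquad(\eta\to0), \tag{17}
$$

where $C_1=\theta\{\ell_j(q)-1\}/\{2\sigma(1)\}>0$ depends only on $(p,g)$.

Choose $N$ so that $C_1(N-2)>2^{s+1}s$. Then choose $\eta$, and with it $L$, so that the remainder in (17) has norm at most $1/N$ for all $q\geq3$. The self-effects are now fixed.

**Step 4: Cancelling the margins.** Consider all relay strata, together with the product strata in which one variable is a sender and the others are parked with index zero. Allow all $\eta'\in(0,1)$. To each of these strata add an arbitrary positive multiple of the full-support product stratum with the same mechanism. Call the resulting strata *full*. They are silent and give positive mass to every cell.

Let $\mathcal F$ be the linear span of the functions on $\{0,\dots,N\}^s$ that omit at least one coordinate. Each discrepancy defines a linear functional $\alpha\mapsto\sum\alpha\,d$ on $\mathcal F$ modulo constants. We claim that the convex cone generated by the functionals of full strata is the entire dual space. For $s=1$ this space is $\{0\}$, so let $s\ge2$.

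If the claim fails, the cone lies in a closed half-space. Some nonconstant $\alpha\in\mathcal F$ then satisfies $\sum\alpha\,d\ge0$ for every full stratum. The inequality persists as the added multiple, and then $\eta'$, tend to zero.

The product strata with one sender show that $\alpha$ is nondecreasing in each coordinate. We may therefore normalize it so that $\alpha(0,\dots,0)=0$ and $\alpha(N,\dots,N)=1$.

Fix $j\ne k$ and the other coordinates, and regard $\alpha$ as a function of $(i_j,i_k)$. By (17), for $q\ge3$,

$$
C_1\{\alpha(q,N)-\alpha(q,0)\}\le C_0\sum_i\bar\nu(i)\{\alpha(q,i)-\alpha(q-1,i)\}+\frac1N .
$$

The first term on the right telescopes in $q$. Since $0\le\alpha\le1$ and $C_0<1$,

$$
\frac1{N-2}\sum_{q=3}^N\{\alpha(q,N)-\alpha(q,0)\}\le\frac{2}{C_1(N-2)}. \tag{18}
$$

For $I\subseteq\{1,\dots,s\}$, let $\alpha_I^+$ be the average of $\alpha$ when the coordinates in $I$ are independent and uniform on $\{3,\dots,N\}$ and the others equal $N$. Define $\alpha_I^-$ in the same way, with the others equal to 0. If $I\neq\emptyset$, pick $j\in I$ and apply (18) to each $k\notin I$ in turn. This gives

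$$
0\le\alpha_I^+-\alpha_I^-\le \frac{2s}{C_1(N-2)}.
$$

A function that omits a coordinate satisfies $\sum_I(-1)^{|I|}\alpha_I^\pm=0$, because the terms cancel in pairs. By linearity, so does every $\alpha\in\mathcal F$. Consequently

$$
1=\alpha_\emptyset^+-\alpha_\emptyset^-\le\sum_{I\ne\emptyset}(\alpha_I^+-\alpha_I^-)\le\frac{2^{s+1}s}{C_1(N-2)}<1 .
$$

This contradiction proves the claim.

Take any full stratum. By the claim, we can add finitely many full strata with positive weights so that the total discrepancy annihilates $\mathcal F$. By Lemma 2 we obtain laws $P$ and $P'$ with the same observed-data law and the same law for any $s-1$ of the levels.

**Step 5: Removing the labels from the margins.** Replace each stratum by its $4^p$ copies under cyclic shifts of the $p$ labels, applied to the measure and the mechanism together. The self-effects do not involve labels, so the copies are silent and have the same discrepancy. After summing over $X$, the labels are uniform and independent of the levels under both laws. Hence $Y_{-j}$ has the same law under $P$ and $P'$ for each $j\le s$.

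Both laws have positive cells on a finite space, so they are regular. Their laws of $(X,Y)$ differ, because $\prod_k\ell_k>1$ wherever all levels equal $N$. ∎

### A.4 Proof of Corollary 1

Apply Steps 1–4 with $s=2$ to the graph $1\rightleftarrows3\rightleftarrows2$, with one modification. In every stratum, give $R_3$ the index $[z_1]+[z_2]$. In the relay $j\to3\to k$, replace $\sigma(z_j)$ by a function $\sigma(z_j;z_k)$ of the two parities that, for each $z_k$, has average one in $z_j$ and is orthogonal to $\bar g([z_j]+[z_k])$. Decrease $\theta$, by a factor depending only on $g$, so that $\mu$ stays nonnegative. The proofs of silence and of (17), and all of Step 4, are unchanged.

We omit Step 5 and check the margins directly. In every product term the laws of the levels depend on the labels only through $z_3$. Under both $\mu$ and $\mu'$, such a term makes $z_3$ uniform, and makes $z_j$ uniform and independent of $i_j$ for $j=1,2$.

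The signed term of a relay vanishes when $i_k$ is summed out, under both measures. It therefore contributes nothing to the margins of $Y_j$ and $Y_3$. Its contribution to the margin of $Y_k$ is free of $z_k$, since $\sigma(\cdot\,;z_k)$ has average one. Step 4 equates the laws of $i_1$ and the laws of $i_2$. Thus $P$ and $P'$ give the same laws to $Y_1$, to $Y_2$ and to $(X,Y_3)$.

Now treat $(X,Y_3)$ as the third study variable, hidden whenever $R_3=1$. The new observed data are a function of the old, so their laws still agree. Each index is a sum of functions of single variables. This proves the categorical version.

For the continuous version, partition the line into intervals whose $F_j$-probabilities equal the common category probabilities of the $j$th variable. Given the categories, draw the variables independently from the $F_j$ restricted to the corresponding intervals. This preserves all the required properties and produces the margins $F_j$. ∎

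### A.5 Proof of Theorem 2

**Part (a).** We show by induction that $\varepsilon_A=0$, using the last part of Lemma 1. For $k\notin\mathcal S$, the ratio $\ell_k$ is a function of $V_k$, so (4) gives $\ell_k=1$. Each $j\in\mathcal S$ forms a block by itself. For such a block, put $\xi=\ell_j-1$ and let $(c,\tau)$ be the auxiliary quantile. By (4),

$$
E(\xi\mid W)=0,\qquad E(\xi\,1\{Y_j>c\})=0 .
$$

Exchanging the two laws if necessary, assume $b=\beta_j'-\beta_j\ge0$. The sign of $\xi$ is that of $b\psi_j(Y_j)-t(W)$, where $t=h_j-h_j'$. If $b=0$, the first equation gives $\xi=0$.

If $b>0$, consider

$$
\xi\,\big[1\{Y_j>c\}-1\{t(W)>b\psi_j(c)\}\big].
$$

This variable has mean zero. It is nonnegative, and it is strictly positive wherever the two indicators differ. Hence $1\{Y_j>c\}$ is almost surely a function of $W$. But by positivity, and because all response probabilities lie in $(0,1)$, the conditional law of $Y_j$ given $W$ is equivalent to $F_j$. This contradicts $0<\tau<1$. So $b=0$ and $\ell_j=1$, which completes the induction.

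**Part (b).** Take $j=1$ and a simple cycle $1=k_0\to\dots\to k_{l-1}\to1$, where $l\ge2$. For $k\ne1$ let $Y_k=z_k\in\{0,1\}$. Let $Y_1$ range over $(c_0,c_m]$. Divide each bin into four equal intervals colored $0,1,0,1$, and let $z_1$ be the color of $Y_1$.

Under both laws, $k_a$ has index $z_{k_{a-1}}$ for $1\le a<l$, and vertices off the cycle have index zero. The index of $R_1$ is zero under $P$ and $\psi_1(y_1)-\psi_1(t)$ under $P'$. Thus $\ell_1-1$ has the sign of $y_1-t$.

We define one stratum for each ordered pair of bins $(q,q')$. The threshold $t$ is the midpoint of bin $q$ if $z_{k_{l-1}}=0$, and the midpoint of bin $q'$ otherwise. For $z\in\{0,1\}^p$ put

$$
\zeta(z)=2^{1-p}(-1)^{z_{k_{l-1}}}\prod_{a=0}^{l-2}\sigma(z_{k_a})\ne0 .
$$

In the bin containing $t$, exactly one quarter has color $z_1$ and gives $\ell_1-1$ the sign of $\zeta(z)$. For $y_{-1}=z_{-1}$, give $\mu$ a constant positive density on that quarter, scaled so that $\ell_1-1$ integrates to $\zeta(z)$ there.

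This stratum is silent. If $1\notin D$, then (11) is zero. If $1\in D$ and $k_a$ is the first vertex of the cycle outside $D$, the sum over $z_{k_{a-1}}$ vanishes by (12). If $D$ contains the whole cycle, the sum over $z_{k_{l-1}}$ vanishes because of the alternating sign.

Associate with each stratum the pair formed by its vectors of bin masses under $\mu$ and $\mu'$. The second vector minus the first is $\delta_q-\delta_{q'}$. When $q=q'$, the pair is a positive multiple of $(\delta_q,\delta_q)$. These $m^2$ pairs therefore span the space of all pairs of vectors with equal sums.

Let $w=(\tau_q-\tau_{q-1})_{q=1}^m$. The pair $(w,w)$ is a combination of the $m^2$ pairs with strictly positive weights. Indeed, give all strata with $q\ne q'$ the same small weight, so that their differences cancel, and supply the remaining mass with the strata $(q,q)$.

Next add to each stratum a small multiple of a silent measure with full support. For each $z$, this measure has a positive density on the points of color $z_1$, constant on each side of $t$, against which $\ell_1-1$ integrates to zero. The perturbed pairs still have equal sums. A surjective linear system with a strictly positive solution retains one under small perturbations. Hence $(w,w)$ is still a strictly positive combination.

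Finally, split each stratum equally among its copies under flips of the binary variables. Then $Y_{-1}$ is uniform and independent of $Y_1$ under both laws. By Lemma 2 the observed-data laws agree. Both laws are regular, satisfy (3), and have the prescribed quantiles. Their laws of $(X,Y)$ differ, because $\ell_1\ne1$ almost everywhere. ∎
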